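# Uniform convergence of the estimated squared jumped distance using monotonicity in the scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasarica and Gelman (2004) tune the Metropolis algorithm by maximizing an importance sampling estimate of the expected squared jumped distance. For an irreducible chain run with a fixed Gaussian random walk kernel, they show that this estimate converges almost surely, uniformly on compact sets of scales. We give a direct proof. In dimension $d$, the estimate multiplied by the $d$th power of the scale is nondecreasing, so the ordinary ergodic theorem on a finite grid suffices. We also reprove their result for general kernels and objectives, under continuity, a locally integrable envelope and the usual support condition. That second proof is much shorter than theirs, but its idea is classical.

**Key Words.** Expected squared jumped distance; importance sampling; Metropolis algorithm; monotonicity; uniform law of large numbers

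## 1 Introduction

### 1.1 Uniform convergence: motivation and earlier proofs

The efficiency of a random walk Metropolis algorithm depends on the scale $\gamma$ of its proposals. Pasarica and Gelman (2004), henceforth PG, choose $\gamma$ by maximizing the expected squared jumped distance (ESJD). They run the chain at one scale and reweight its proposals to estimate the ESJD at all other scales. The ergodic theorem gives consistency at each $\gamma$, but this alone does not justify maximizing the estimated curve.

Their main convergence result for the ESJD, Proposition 3, states that for Gaussian proposals the convergence is uniform on compact sets. They prove it in two stages. Proposition 2 is a uniform law for general objectives, obtained through epiconvergence and hypoconvergence following Geyer (1994). Its integrability hypothesis is then checked by maximizing the Gaussian density over an interval of scales and integrating over three regions.

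The shortest earlier route known to us replaces the first stage by the textbook proof of the uniform law of large numbers (Wald (1949), Jennrich (1969); see Ferguson (1996, Theorem 16(a)) or van der Vaart (1998, Theorem 19.4 and Example 19.8)). Besides the ergodic theorem, this route needs an integrable envelope, measurability of suprema over the parameter, dominated convergence and a compactness argument. Geyer and Thompson (1992) avoid these steps by using concavity. The ESJD need not be concave, however: Sherlock and Roberts (2009) display an example with two peaks.

### 1.2 A proof based on monotonicity in the scale

The only factor of a Gaussian density that decreases with the scale is $\gamma^{-d}$, and this factor is common to all the draws. This suggests the following argument.

1. Multiply the ESJD and its estimate by $\gamma^d$. Both become nondecreasing.
2. Bound the increments of the rescaled ESJD by replacing the acceptance probability with 1.
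3. Apply the ergodic theorem on a finite grid, and use monotonicity between grid points.

The last step is the familiar one from the Glivenko–Cantelli theorem, and goes back to Buchanan and Hildebrandt (1908) and Pólya (1920). Our contribution is the observation that it applies here, which we have not seen elsewhere.

Section 2 gives this proof and then treats general objectives and maximizers. Section 3 contains examples, and Section 4 compares the proofs. Throughout, "Proposition" refers to a result of PG. As in their Propositions 2 and 3, the kernel generating the draws is held fixed.

## 2 Convergence of the estimated objective function

### 2.1 Notation

Let $\pi$ be a probability density on $\mathbf R^d$, and let $\{J_\gamma(x,y)\}_{\gamma\in\Gamma}$, with $\Gamma\subset\mathbf R^p$, be proposal densities. Run the Metropolis–Hastings algorithm with kernel $J_{\gamma_0}$, starting anywhere that $\pi$ is positive. Write $Z_t=(\theta_t,\theta_t^*)$ for the state and the proposal at time $t$. This Markov chain has stationary distribution

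$$\mu(dx,dy)=\pi(x)J_{\gamma_0}(x,y)\,dx\,dy .$$

It is *irreducible* if, from every state, it reaches every set of positive $\mu$-measure with positive probability.

Write $\mu g=\int g\,d\mu$ and $P_Tg=T^{-1}\sum_{t=1}^Tg(Z_t)$. The only probabilistic limit theorem we use is the one from which PG also start: for an irreducible chain and a single real function $g$ with $\mu|g|<\infty$,

$$P_Tg\to\mu g\quad\text{with probability 1}. \tag{1}$$

The Appendix gives the reference and explains why the starting point does not matter.

Given a real function $H(\gamma,x,y)$, measurable in $(x,y)$, the objective and its mean estimator are

$$h(\gamma)=\iint H(\gamma,x,y)J_\gamma(x,y)\pi(x)\,dx\,dy,\qquad h_T(\gamma)=P_Tf_\gamma, \tag{2}$$

where $f_\gamma=H(\gamma,\cdot,\cdot)J_\gamma/J_{\gamma_0}$. As usual in importance sampling, we require $HJ_\gamma$ to vanish wherever $J_{\gamma_0}$ does, and we set $f_\gamma=0$ there. Thus $h(\gamma)=\mu f_\gamma$. This support condition is automatic for Gaussian kernels.

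### 2.2 The ESJD with Gaussian kernel

Fix a positive definite matrix $\Sigma$ and put $\|z\|^2=z^{\mathsf T}\Sigma^{-1}z$. For $\gamma>0$, take

$$J_\gamma(x,y)=\frac{c}{\gamma^d}\exp\left(-\frac{\|y-x\|^2}{2\gamma^2}\right),\qquad H(x,y)=\|y-x\|^2\alpha(x,y). \tag{3}$$

Neither the normalizing constant $c$ nor the acceptance probability $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$ depends on $\gamma$.

**Theorem 1** (Proposition 3 of PG). *In the setting (3), suppose that the chain is irreducible. Then, with probability 1, $h_T\to h$ uniformly on every compact subset of $(0,\infty)$.*

**Proof.** Since $\alpha\le1$ and $\int\|y-x\|^2J_\gamma(x,y)\,dy=d\gamma^2$, we have $0\le h(\gamma)\le d\gamma^2$. Hence (1) applies to each $f_\gamma$.

Put $v_T(\gamma)=\gamma^dh_T(\gamma)$ and $v(\gamma)=\gamma^dh(\gamma)$. Both are nondecreasing, because $H\ge0$ and $\gamma^dJ_\gamma(x,y)$ is nondecreasing in $\gamma$. Using $\alpha\le1$ again, for $r<s$,

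$$0\le v(s)-v(r)\le\iint\|y-x\|^2\,(s^dJ_s-r^dJ_r)(x,y)\,\pi(x)\,dx\,dy=d\,(s^{d+2}-r^{d+2}). \tag{4}$$

Given $0<a<b$ and an integer $n\geq1$, choose $a=s_0<\dots<s_n=b$ with the numbers $s_j^{d+2}$ equally spaced. For $\gamma\in[s_{j-1},s_j]$, monotonicity gives

$$v_T(s_{j-1})-v(s_j)\le v_T(\gamma)-v(\gamma)\le v_T(s_j)-v(s_{j-1}).$$

By (4), $v(s_j)-v(s_{j-1})\le d\,b^{d+2}/n$. Therefore

$$a^d\sup_{a\le\gamma\le b}|h_T(\gamma)-h(\gamma)|\le\max_{0\le j\le n}|v_T(s_j)-v(s_j)|+\frac{d\,b^{d+2}}{n}. \tag{5}$$

By (1), the maximum tends to 0 almost surely as $T\to\infty$. Now let $n\to\infty$. Taking $[a,b]=[1/m,m]$ for $m=2,3,\dots$ covers all compact sets, and only countably many null sets have been discarded. ∎

**Remark 1.** Inequality (4) also shows that $h$ is continuous. No smoothness or moment condition on $\pi$ was used, and $\Sigma$ need not be the covariance matrix of $\pi$.

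### 2.3 General kernels and objective functions

The general result is no longer needed for Theorem 1, but it too has a short proof.

**Theorem 2** (Proposition 2 of PG). *In the setting of Section 2.1, suppose that the chain is irreducible, that $\gamma\mapsto H(\gamma,x,y)J_\gamma(x,y)$ is continuous for each $(x,y)$, and that each point of $\Gamma$ has a neighborhood $B$ in $\Gamma$ with*

$$\mu\Big(\sup_{\phi\in B}|f_\phi|\Big)<\infty . \tag{6}$$

*Then $h$ is continuous and, with probability 1, $h_T\to h$ uniformly on every compact subset of $\Gamma$.*

**Proof.** See Appendix.

**Remark 2.** PG leave the support condition implicit. They also write (6) without the absolute value, which makes no difference for their nonnegative choices of $H$. Section 3.3 shows that the statement is false if either convention is dropped.

### 2.4 Convergence of the maximizers

Call $\gamma_T$ a sequence of *approximate maximizers* if $h_T(\gamma_T)\ge\sup_\Gamma h_T-\epsilon_T$ with $\epsilon_T\to0$. PG obtain the following consequence from Geyer (1994, Theorem 4). We include the standard argument.

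**Corollary.** *Under the hypotheses of Theorem 1 or Theorem 2, suppose that $h$ has a unique maximizer $\gamma_*$. With probability 1, every sequence of approximate maximizers that stays in a compact subset of $\Gamma$ converges to $\gamma_*$.*

**Proof.** Let $K\subset\Gamma$ be a compact set containing $\gamma_*$ and the sequence. Then

$$0\le h(\gamma_*)-h(\gamma_T)\le2\sup_K|h_T-h|+\epsilon_T\to0 .$$

Since $h$ is continuous, every limit point of the sequence equals $\gamma_*$. ∎

For the ESJD, compactness can be dropped whenever the target has a covariance matrix.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose also that $\int\|x\|^2\pi(x)\,dx<\infty$. Then $h$ attains its maximum in $(0,\infty)$ and, with probability 1,*

$$\sup_{\gamma>0}|h_T(\gamma)-h(\gamma)|\to0 .$$

*If the maximizer of $h$ is unique, then with probability 1 every sequence of approximate maximizers converges to it.*

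**Proof.** See Appendix.

Sherlock and Roberts (2009, Corollary 2) give the existence of an optimal scale for spherically symmetric unimodal targets, when both the target and the proposal have finite second moments. Theorem 3 is restricted to Gaussian proposals but needs no assumption on the shape of the target.

## 3 Examples

### 3.1 Acceptance probability and ratio estimator

Keep the Gaussian kernel and an irreducible chain, but take $H=\alpha$ or $H=1$. Then (4) becomes $0\le v(s)-v(r)\le s^d-r^d$, and the proof of Theorem 1 applies with the numbers $s_j^d$ equally spaced.

The choice $H=\alpha$ gives almost sure uniform convergence of the estimated acceptance rate on compact sets. The choice $H=1$ gives $P_T(J_\gamma/J_{\gamma_0})\to1$ in the same sense. Consequently, Theorem 1 also holds for the ratio estimator

$$\hat h_T(\gamma)=\frac{h_T(\gamma)}{P_T(J_\gamma/J_{\gamma_0})}.$$

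For this kernel and objective, the concavity assumed in Proposition 1 of PG is thus unnecessary for uniform convergence on compact sets.

### 3.2 Other scale families

Let $J_\gamma(x,y)=\gamma^{-d}k((y-x)/\gamma)$, where $k$ is a positive symmetric density that is nonincreasing along rays from the origin. Suppose that $m_2=\int\|z\|^2k(z)\,dz<\infty$. Then $\gamma^dJ_\gamma$ is again nondecreasing, and the proof of Theorem 1 holds with the coefficient $d$ in (4) and (5) replaced by $m_2$. This covers $t$ proposals with more than two degrees of freedom. Continuity of $k$ is not required.

### 3.3 The two conventions in Theorem 2

Let $\pi$ be the standard normal density on $\mathbf R$.

First, use the same Gaussian random walk kernel for every $\gamma\in[0,1]$, and set $H(\gamma,x,y)=-\gamma e^{-\gamma|x|}/\pi(x)$. Since $H\le0$, condition (6) holds with the absolute value removed. But $h(0)=0$ and $h(\gamma)=-2$ for $\gamma>0$, so the continuous functions $h_T$ cannot converge uniformly to $h$.

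Second, take $H=1$, $\gamma_0=1$ and $J_\gamma(x,y)=\gamma^{-1}(1-|y-x|/\gamma)_+$ for $\gamma>0$. Every hypothesis holds except the support condition. Here $h(2)=1$, whereas

$$h_T(2)\to\int_{-1}^1\tfrac12\big(1-|z|/2\big)\,dz=\tfrac34 .$$

## 4 Discussion

The proof of Theorem 1 uses the monotonicity of the exponential function, the second moment of a Gaussian vector, and the ergodic theorem for the estimator itself at fixed scales. It needs none of the four additional steps listed in Section 1.1. In particular, no supremum over the parameter is ever integrated. It also yields the explicit bound (5), valid for every sample path and every $T$.

Our claim for Theorem 2 is more limited. Its proof replaces PG's separate epiconvergence and hypoconvergence arguments by one two-sided bound. It is nevertheless a form of Wald's bracketing argument, and we do not claim that it is essentially simpler than the best textbook versions. Indeed, the choice $J_\gamma(x,y)=\pi(y)$ shows that Theorem 2 contains the classical uniform law for independent draws from a density.

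Nothing here addresses the ergodicity of a chain whose scale and covariance continue to adapt.

## Appendix

### The starting point in (1)

The standard ergodic theorem concerns an irreducible chain on a countably generated state space with stationary probability $\mu$. If $\mu|g|<\infty$, then (1) holds from every initial state outside some $\mu$-null set $N$. Aperiodicity is not required (Meyn and Tweedie (1993, Chapter 17); Roberts and Rosenthal (2004, Fact 5 and Corollary 6)).

Tierney (1994) showed that irreducible Metropolis–Hastings chains have no exceptional starting points. The argument of Roberts and Rosenthal (2006, Theorem 8) carries over to the pairs $Z_t$, as follows.

Start at $\theta_1=x$ with $\pi(x)>0$. The probability of accepting a move from $x$ is positive, since otherwise the chain would stay in the $\mu$-null set $\{x\}\times\mathbf R^d$. Hence the time $\tau$ of the first acceptance is finite almost surely. Given $\tau=t$, the state $\theta_{t+1}$ has a density that vanishes wherever $\pi$ does. The law of $Z_{t+1}$ is then absolutely continuous with respect to $\mu$. Since $\mu$ is stationary, so are the laws of all later pairs.

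In particular, $Z_{\tau+1}\notin N$ almost surely. The Markov property gives (1), because the first $\tau$ terms do not affect the limit.

### Proof of Theorem 2

The first $\tau$ draws contribute to $h_T$ a fixed continuous function divided by $T$, which tends to 0 uniformly on compact sets. We omit these draws from the sums, and may then ignore $\mu$-null sets.

Consider the nonempty sets $B$ that satisfy (6) and are intersections of $\Gamma$ with open balls of rational center and radius. Put

$$\ell_B=\inf_{\phi\in B}f_\phi,\qquad u_B=\sup_{\phi\in B}f_\phi .$$

By continuity these extrema can be taken over a countable dense subset of $B$, so they are measurable. They are integrable by (6). For $\phi\in B$,

$$P_T\ell_B\le h_T(\phi)\le P_Tu_B,\qquad \mu\ell_B\le h(\phi)\le\mu u_B . \tag{7}$$

Each $\gamma\in\Gamma$ lies in a decreasing sequence of such sets with diameters tending to 0. Along that sequence, continuity and dominated convergence give

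$$\mu(u_B-\ell_B)\to0 . \tag{8}$$

By (7) and (8), $h$ is continuous.

Fix a sample path on which (1) holds for all of the countably many functions $\ell_B$ and $u_B$. Suppose that convergence is not uniform on some compact set $K$. Then there are $\epsilon>0$, times $T_k\to\infty$ and points $\phi_k\to\gamma$ in $K$ such that $|h_{T_k}(\phi_k)-h(\phi_k)|\ge\epsilon$. Every $B$ containing $\gamma$ contains $\phi_k$ for large $k$. Letting $k\to\infty$ in (7) therefore gives $\epsilon\le\mu(u_B-\ell_B)$, which contradicts (8). ∎

### Proof of Theorem 3

We use the standard device of compactifying the parameter space. Set $f_0=f_\infty=0$. Then $\gamma\mapsto f_\gamma(x,y)$ is continuous on $[0,\infty]$, which we identify with a compact interval.

Because $u^de^{-u^2/2}$ is bounded for $u\ge0$, there is a constant $C$ with $J_\gamma(x,y)\le C\|y-x\|^{-d}$ for all $\gamma>0$ and $y\ne x$. Hence

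$$\mu\Big(\sup_\gamma f_\gamma\Big)\le C\iint\|y-x\|^{2-d}\min\{\pi(x),\pi(y)\}\,dx\,dy .$$

The integrand is symmetric, so we may restrict to $\|y\|\le\|x\|$ at the cost of a factor 2. On that region $\|y-x\|\le2\|x\|$. Polar coordinates then give, for a finite constant $C'$,

$$\mu\Big(\sup_\gamma f_\gamma\Big)\le2C\int\pi(x)\int_{\|z\|\le2\|x\|}\|z\|^{2-d}\,dz\,dx=C'\int\|x\|^2\pi(x)\,dx<\infty .$$

The proof of Theorem 2 used only (1), (6) and the continuity of $f_\gamma$ in $\gamma$, so it applies on $[0,\infty]$. Thus $h$ is continuous there, and $h_T\to h$ uniformly with probability 1. The function $h$ vanishes at both endpoints and is positive between them, so its maximum is attained in $(0,\infty)$. The proof of the Corollary, with $K=[0,\infty]$, gives the last assertion. ∎
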